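# Surgical Fine-Tuning Adapts Without Labels on Random Nonlinear Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing prediction entropy is a standard way to adapt a classifier to unlabeled data. On corrupted images, Lee et al. (2023) found that its online form works best when only the first layers are tuned. We prove guarantees for this procedure in a high-dimensional model. The class log-densities are drawn from a Gaussian process with a smooth, odd, non-polynomial kernel, such as that of a wide bias-free tanh network of any depth.

For an arbitrary corruption and a small input block with well-spread outputs, entropy measured through the frozen Bayes classifier is asymptotically a supervised loss for restoring the clean input. For an orthogonal shift of $\mathbb R^d$, we prove global convergence. Given any smooth network that is nearly optimal on the source, online entropy minimization over rotations of the first layer goes from any fixed advantage over chance to within $\varepsilon$ of the Bayes error, using $O(d^2)$ unlabeled examples. This order is optimal even for methods that see labels. In the kernel regime, last-layer and full fine-tuning stay a constant above the Bayes error with any fixed polynomial number of labeled examples.

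## 1 Introduction

A deployed classifier often meets inputs unlike its training data, with no labels to guide a correction. One remedy is to update the model so that it becomes more confident on the new inputs (Grandvalet & Bengio, 2004; Wang et al., 2021; Zhang et al., 2022). Confidence does not imply correctness, however, and these updates can also ruin a model (Press et al., 2024).

Lee et al. (2023) showed that the outcome depends on which layers move. They call tuning a few layers *surgical fine-tuning*. In their online unsupervised experiment on ImageNet-C, accuracy starts at 46.5%. It rises to 49.0% when the first block is tuned, stays at 46.5% when the last layer is tuned, and falls to 1.8% when everything is tuned. On CIFAR-10-C, tuning the first layer raises accuracy from 67.8% to 75.4%.

Their theory does not reach these experiments. It shows that a first layer undoing an invertible shift *exists*, and it analyzes training only for linear networks with labels. Why would gradient descent find that layer through a deep nonlinear network, and how could it do so with no labels?

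We show that the frozen layers supply the missing supervision. Their regions of high confidence record where the source data lie. On a generic task this pattern is too complicated for a small block to match by accident, so moving inputs back toward their clean versions is what lowers entropy. We prove this for $K$-class tasks drawn from a Gaussian process with a smooth odd kernel (Assumption 1), as the dimension $d$ grows.

- **Entropy is a restoration loss (Theorem 1).** Place a small block with well-spread outputs in front of the Bayes classifier. Under any corruption fixed independently of the task, including noisy and non-invertible ones, entropy and error are explicit averages of functions of the cosine between the restored and clean inputs.
- **First-layer tuning converges globally (Theorem 2).** Take an orthogonal shift and a smooth, nearly optimal source network that still beats chance by a fixed margin. Online entropy minimization over rotations of the first layer gets within $\varepsilon$ of the Bayes error from $O(d^2)$ unlabeled examples. The shift may, for instance, scramble 99% of the coordinates.
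- **Labels do not close the gap (Theorems 3 and 4).** For large orthogonal shifts, kernel-regime tuning of any set of layers keeps a constant excess error with $d^{C_0}$ labeled examples, for every fixed $C_0$. Every method needs $\Omega(d^2)$ examples in the worst case.

To our knowledge, Theorem 2 is the first guarantee that entropy minimization by stochastic gradient descent carries a nonlinear multiclass network from near chance to near the Bayes error.

## 2 Unsupervised Surgical Fine-Tuning: Freezing the Network Above the Shift

Let $\mu$ be the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^d$. Logits lie in $\mathbb R^K_0=\{a\in\mathbb R^K:\sum_y a_y=0\}$, which has dimension $q=K-1\ge1$. Let $u_y$ be the projection of the $y$-th basis vector onto $\mathbb R^K_0$. Write $\pi(a)$ for the softmax of $a$ and $H(a)$ for the entropy of $\pi(a)$.

**Source task.** Draw a centered Gaussian field $f:\mathbb S\to\mathbb R^K_0$ with $\mathbb E f(x)f(z)^\top=k(\langle x,z\rangle)I$. The source distribution is

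$$P_{\rm src}(dx,y)=\frac{e^{f_y(x)}}{Z}\,\mu(dx),\qquad Z=\sum_y\int e^{f_y}\,d\mu .$$

Thus $f$ gives the Bayes-optimal logits. We write $\mathrm{Err}^*$ for the source Bayes error. The kernel $k$ and the number of classes stay fixed as $d\to\infty$.

**Assumption 1.** $k(t)=\sum_{j\text{ odd}}c_jt^j$, where $c_j\ge0$, $c_1>0$, infinitely many $c_j$ are nonzero, and $\sum_j j^rc_j<\infty$ for every $r$.

We make this assumption throughout and put $\sigma^2=k(1)$. It holds for the infinite-width limit of a bias-free tanh network with Gaussian weights and any fixed positive number of hidden layers (Matthews et al., 2018). Indeed, that kernel is a composition of series whose coefficients are squared Hermite coefficients of rescaled copies of tanh. For comparison, a linear kernel would give the spherical analogue of the Gaussian mixtures used in earlier theory.

**Target task.** Draw $(x,y)\sim P_{\rm src}$ and replace $x$ by a corrupted input $\tilde x$, whose conditional law depends only on $x$. The corruption is fixed before $f$ is drawn. We write $\mathrm{Err}$ for target classification error.

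**Adaptation.** We freeze a network $\hat f$ and tune a block $g$ in front of it to minimize $\mathrm{Ent}=\mathbb E\,H(\hat f(g(\tilde x)))$. The learner sees only target inputs. If $g$ is a matrix $B$, this amounts to replacing the first weight matrix $W_1$ by $W_1B$. Lee et al. (2023) average predictions over augmentations before taking the entropy; we analyze the objective without augmentations.

## 3 Analysis of Unsupervised Surgical Fine-Tuning

Two curves describe the results. For a standard Gaussian vector $\xi$ in $\mathbb R^K_0$, define

$$\Psi(s)=\mathbb E\,H(\sigma\xi+su_1),\qquad \mathcal E(s)=\mathbb P\big(\arg\max(\sigma\xi+su_1)\ne1\big).$$

They are the entropy and error of noisy logits that carry a signal $s$ on the correct class. Both strictly decrease for $s\ge0$ (Lemma 1), and $\mathcal E(0)=1-1/K$.

### 3.1 Entropy and Restoration: Why Frozen Layers Can Replace Labels

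Here $\hat f=f$ and the corruption is arbitrary. Before drawing $f$, fix a family of blocks $g_\theta$ with outputs in $\mathbb S$. The parameter ranges over a subset $\Theta$ of the unit ball of $\mathbb R^p$, and $|g_\theta(\tilde x)-g_{\theta'}(\tilde x)|\le\Lambda|\theta-\theta'|$ for some $\Lambda\ge1$.

To measure restoration, draw $x\sim\mu$, corrupt it, and set

$$z_\theta=g_\theta(\tilde x),\qquad \tau_\theta=\langle z_\theta,x\rangle,\qquad \lambda=\sup_\theta\|\mathbb E z_\theta z_\theta^\top\|_{\rm op}.$$

Outputs that are well spread over the sphere have $\lambda=O(1/d)$.

**Theorem 1.** *If $\lambda p\log(\Lambda d)\to0$, then in probability*

$$\sup_\theta\big|\mathrm{Ent}(\theta)-\mathbb E\,\Psi(k(\tau_\theta))\big|\to0,\qquad \sup_\theta\big|\mathrm{Err}(\theta)-\mathbb E\,\mathcal E(k(\tau_\theta))\big|\to0 .$$

*The first limit also holds for the empirical entropy $\mathrm{Ent}_n$ on $n$ target inputs, provided $n/(p\log(\Lambda d))\to\infty$.*

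The quantity $\mathbb E\,\Psi(k(\tau_\theta))$ is a supervised loss on pairs of corrupted and clean inputs. The learner evaluates it without seeing a clean input or knowing the corruption. When $\lambda=O(1/d)$ and $\Lambda$ is polynomial in $d$, the block may have $o(d/\log d)$ parameters, as a small convolutional block does. Some condition on spread is needed: constant blocks have chance accuracy whatever their entropy.

**Corollary 1.** *Under all the conditions of Theorem 1, suppose also that $\sup_\theta\operatorname{Var}\tau_\theta\to0$ and that the initial block has $\mathbb E\tau_{\theta_0}\ge\delta$ for a fixed $\delta>0$. Let $\mathcal C$ be the set of parameters reachable from $\theta_0$ by a continuous path in $\Theta$ on which $\mathrm{Ent}_n\le\mathrm{Ent}_n(\theta_0)$. Then in probability*

$$\sup_{\theta\in\mathcal C}\big|\mathrm{Err}(\theta)-F(\mathrm{Ent}_n(\theta))\big|\to0 .$$

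*Here $F=\mathcal E\circ\Psi^{-1}$ is strictly increasing on $[\Psi(\sigma^2),\Psi(0)]$ and is extended continuously by constants.*

So no continuous descent of the entropy raises the error by more than $o(1)$, however long it runs. The lowest-entropy block in $\mathcal C$ is asymptotically as accurate as the best block in $\mathcal C$ chosen with unlimited labels. Proofs are in Appendix A.2.

### 3.2 Can First-Layer Tuning Reach the Bayes Error Without Labels?

We now turn to a dense first layer and an actual algorithm. This layer has order $d^2$ parameters, which is beyond the range of Theorem 1. Let $\tilde x=Ax$ for an unknown orthogonal matrix $A$.

By Theorem 1 applied to the identity block, the unadapted classifier $f$ has error $\mathcal E(k(\operatorname{tr}A/d))+o(1)$. It therefore beats chance by a fixed margin exactly when $\operatorname{tr}A/d$ is bounded below by a positive constant.

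**Pretraining.** We allow any architecture and any training procedure. Call $\hat f$ *$(\rho,M)$-good* if its source cross-entropy is within $\rho$ of optimal and $h=H\circ\hat f$ is $C^4$ with

$$\|\Delta^2h\|_{L^2(\mu)}\le Md^2,\qquad \|\nabla h\|_{L^8(\mu)}\le M\sqrt d . \tag{1}$$

Here $\Delta$ and $\nabla$ are the spherical Laplacian and gradient. These are the sizes obtained when partial derivatives up to order four have size $O(1)$. In particular, $f$ itself is $(0,M)$-good with probability at least $1-C/M$ (Lemma 2).

**Fine-tuning algorithm.** We run one-pass stochastic gradient descent on the orthogonal group $O(d)$. Draw $B_0$ from Haar measure restricted to $\|B-I\|_{\rm op}\le\delta/2$. For each fresh target input $\tilde x_t$, set

$$z_t=B_t\tilde x_t,\qquad \Xi_t=\tfrac12\big(\nabla h(z_t)z_t^\top-z_t\nabla h(z_t)^\top\big),\qquad B_{t+1}=e^{-\eta\Xi_t}B_t. \tag{2}$$

The network $\hat f$ may depend on $f$, but is chosen before $B_0$ and the target inputs are drawn.

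**Theorem 2.** *Fix $\delta,\varepsilon\in(0,1)$ and $M\ge1$. There are $\rho,\gamma,T>0$, depending only on $\delta,\varepsilon,M,K,k$, such that the following holds for all large $d$ and every orthogonal $A$ with $\operatorname{tr}A\ge\delta d$. Run (2) with $\eta=\gamma/d$ for $n=\lceil Td^2/\gamma\rceil$ steps. Outside an event of probability at most $\varepsilon$, if $\hat f$ is $(\rho,M)$-good, then*

$$\mathrm{Err}(\hat f\circ B_n)\le\mathrm{Err}^*+\varepsilon .$$

Intuitively, learning has two stages. The first $O(d)$ examples align the $q$ directions that the linear part of $f$ can see. The nonlinear part then guides all remaining directions over $O(d^2)$ examples. Its randomness is spread over at least order $d^3$ coefficients, too many for a $d\times d$ matrix to exploit. The layer moves by an amount comparable to its own norm, and the proof does not linearize the network. See Appendix A.3.

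Some condition on the starting point is unavoidable. For $K=2$, the shifts $A$ and $-A$ give the same unlabeled distribution and opposite Bayes classifiers.

**Invertible shifts.** Suppose $A$ is merely invertible, as in Proposition 1 of Lee et al. (2023). Since $|x|=1$, every target input satisfies $\tilde x^\top Q\tilde x=1$ with $Q=(AA^\top)^{-1}$. A nonzero quadratic form vanishes only on a null subset of $\mathbb S$, so $d(d+1)/2$ unlabeled inputs determine $Q$ almost surely. Multiplying inputs by $Q^{1/2}$ replaces $A$ by its orthogonal polar factor. Theorem 2 then applies whenever that factor has trace at least $\delta d$.

## 4 Comparing With Methods That Use Labels

### 4.1 Last-Layer and Full Fine-Tuning in the Kernel Regime

Take $\hat f=f$. Call a method *output-level* if its prediction at $\tilde x$ is a possibly randomized function of $\tilde x$, $f(\tilde x)$, and the training triples $(\tilde x_i,y_i,f(\tilde x_i))_{i\le n}$. The method may know $A$ and use unlimited computation.

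In the infinite-width kernel regime (Jacot et al., 2018), fine-tuning produces logits $f(\tilde x)+\sum_i\mathcal K(\tilde x,\tilde x_i)\beta_i$. The kernel $\mathcal K$ does not depend on the task, and the $\beta_i$ are computed from the triples. So last-layer and full fine-tuning in this regime are output-level. So are recalibrating the logits and training any new model from scratch on the sample.

**Theorem 3.** *Fix $\delta\in(0,1)$ and $C_0\ge1$. There is $c>0$ such that, for all large $d$ and every orthogonal $A$ with $|\operatorname{tr}A|\le(1-\delta)d$, every output-level method using $n\le d^{C_0}$ labeled target examples has $\mathbb E[\mathrm{Err}-\mathrm{Err}^*]\ge c$.*

For $\delta\le\operatorname{tr}A/d\le1-\delta$, Theorems 2 and 3 give a superpolynomial separation. First-layer tuning with $O(d^2)$ unlabeled examples beats every output-level method with $d^{C_0}$ labeled ones. Intuitively, an output-level method has to relearn the high-degree part of the task in the new coordinates. A corrected first layer reuses the copy stored in the frozen network.

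### 4.2 Can Any Method Use Fewer Examples?

**Theorem 4.** *There is $c>0$ such that the following holds for all large $d$. For every method that knows $f$ and sees at most $cd^2$ labeled target examples, some orthogonal $A$ with $\operatorname{tr}A\ge d/2$ gives $\mathbb E[\mathrm{Err}-\mathrm{Err}^*]\ge c$.*

For a fixed small $\varepsilon$ and $\delta\le1/2$, labels therefore improve on the sample size in Theorem 2 by at most a constant factor. Both lower bounds are proved in Appendix A.4.

## 5 Related Work

**Freezing during adaptation.** Our starting point is the unsupervised experiment of Lee et al. (2023). Liang et al. (2020) freeze the classifier head during unsupervised adaptation. Mummadi et al. (2021) observe that an input module trained for confidence can partly undo a corruption, and Theorem 1 accounts for this in our model. Batson & Royer (2019) relate a different self-supervised loss to supervised denoising, assuming independent noise across coordinates. Dayi & Chen (2024) analyze supervised low-rank fine-tuning of two-layer networks beyond the kernel regime.

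**Theory of self-training.** Kumar et al. (2020), Chen et al. (2020), Frei et al. (2022) and Wang & Wibisono (2023) study binary linear classifiers. The last two are closest to Theorem 2. Frei et al. reach the Bayes error in mixture models from a sufficiently small constant initial error. Wang & Wibisono start from better than chance, with population gradients in a Gaussian model. Wei et al. (2021) treat deep networks under an expansion assumption, with guarantees for minimizers of the objective. Zhou et al. (2026) bound adaptation time by assuming that the unsupervised gradient is aligned with the task. We derive the usefulness of that gradient from the data model.

**Models and techniques.** Reading logits as energies follows Grathwohl et al. (2020). Gaussian-process log-densities go back to Leonard (1978), and Lawrence & Jordan (2004) give a related semi-supervised model. Hand & Voroninski (2018) show that random networks can induce benign landscapes for inverse problems. Our decomposition of summary statistics into drift and martingale terms follows Ben Arous et al. (2021). Theorem 3 adapts the polynomial barrier for kernel methods of Ghorbani et al. (2021) to learners that also see pretrained outputs.

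## 6 Discussion

In our model, freezing the later layers preserves what pretraining learned and also turns it into a training signal. That signal is strong enough for unlabeled first-layer tuning to match the best supervised sample complexity for orthogonal shifts, up to constants.

The results have several limits. They are asymptotic in $d$, concern random tasks, and do not optimize the dependence on $\varepsilon$ and $\delta$. Global convergence is proved for an orthogonally constrained layer and odd kernels. A quadratic component would have about as many coefficients as the layer has parameters, and would need a new argument. Theorem 3 does not cover full fine-tuning with feature learning, and we do not prove that full fine-tuning collapses.

## A Appendix

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r(\mu)$ norm. Constants $c,C$ never depend on $d$. "With high probability" means with probability tending to one. Since logits sum to zero, $\max_yf_y\ge0$, $\sum_ye^{f_y}\ge K$, and $Z\ge K$.

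### A.1 Preliminary Lemmas

For a linear map $S$ of $\mathbb R^K_0$, define

$$\Psi(S)=\frac1K\sum_y\mathbb E H(\sigma\xi+Su_y),\qquad \mathcal E(S)=\frac1K\sum_y\mathbb P\big(\arg\max(\sigma\xi+Su_y)\neq y\big).$$

These are smooth in $S$ and agree with the scalar curves at $S=sI$.

For $\|S\|\le\sigma^2$, let $\mathcal N_S[\cdot]$ denote expectation over a centered Gaussian pair $(a,a')$ with both covariances $\sigma^2I$ and $\mathbb Ea'a^\top=S$. Weighting by $e^{a_y}$ shifts the mean of $a'$ by $Su_y$. Hence for bounded $\ell$,

$$\frac{\mathcal N_S[\sum_ye^{a_y}\ell(a',y)]}{\mathcal N_S[\sum_ye^{a_y}]}=\frac1K\sum_y\mathbb E\,\ell(\sigma\xi+Su_y,y). \tag{3}$$

We have $\partial_iH(a)=-\pi_i(a_i-\langle\pi,a\rangle)$. Every derivative of $H$ is a polynomial in the bounded quantities $\pi_i$ and $\pi_i\log\pi_i$, and so is bounded.

**Lemma 1.** *The curve $\mathcal E(s)$ is strictly decreasing. For $s>0$, the number $\alpha(s)=-\Psi'(s)/q$ is positive, $\nabla\Psi(sI)=-\alpha(s)I$, and*

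$$\nabla^2\Psi(sI)[\Omega,\Omega]\ge-\frac{\alpha(s)}s|\Omega|^2\quad\text{for all skew-symmetric }\Omega. \tag{4}$$

*Proof.* Increasing $s$ raises the first logit relative to all others, which proves the claim about $\mathcal E$.

**First derivative.** Let $\beta=s/\sigma^2$, $a=\sigma\xi$, and $w_\beta(a)=\sum_ie^{\beta a_i}$. By Gaussian reweighting and symmetry among classes,

$$\Psi'(s)=\frac{\mathbb E\sum_ie^{\beta a_i}\partial_iH(a)}{\mathbb Ew_\beta}=-\frac{\mathbb E\operatorname{Cov}_{i\sim\pi(a)}(e^{\beta a_i},a_i)}{\mathbb Ew_\beta}<0 .$$

The matrix $\nabla\Psi(sI)$ commutes with all permutations of the classes. It is therefore a multiple of the identity on $\mathbb R^K_0$, and its trace is $\Psi'(s)$.

**Curvature along rotations.** For orthogonal $O$, we have $\Psi(sO)=\mathbb E[w_\beta(a)H(Oa)]/\mathbb Ew_\beta$. Take $O=e^{t\Omega}$, differentiate twice at zero, and integrate by parts along the rotation. This gives

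$$\mathcal Q(\Omega):=s^2\nabla^2\Psi(sI)[\Omega,\Omega]+s\alpha(s)|\Omega|^2=-\frac{\mathbb E\langle\nabla w_\beta,\Omega a\rangle\langle\nabla H,\Omega a\rangle}{\mathbb Ew_\beta}.$$

We need $\mathcal Q\ge0$, which is trivial for $K=2$. For $K\ge3$, the permutation group acts irreducibly on $\wedge^2\mathbb R^K_0$ (Fulton & Harris, 1991, Proposition 3.12). The invariant form $\mathcal Q$ is thus a multiple of $|\Omega|^2$, and it suffices to show that its trace is nonnegative.

Summing $-\langle\nabla w_\beta,\Omega a\rangle\langle\nabla H,\Omega a\rangle$ over an orthonormal basis of skew matrices gives

$$\tfrac12\big(\langle\nabla w_\beta,a\rangle\langle\nabla H,a\rangle-|a|^2\langle\nabla w_\beta,\nabla H\rangle\big)=\tfrac{\beta K}2\operatorname{Var}_{\pi^0}(a_i)\operatorname{Var}_\pi(a_i)\,(b_\pi-b_{\pi^0}).$$

Here $\pi^0$ is uniform on the classes and $b_\nu=\operatorname{Cov}_\nu(e^{\beta a_i},a_i)/\operatorname{Var}_\nu(a_i)$ is a regression slope.

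**Softmax weighting increases the slope.** Order the coordinates increasingly. Then $b_\nu$ is the average of the divided differences $\int_0^1\beta e^{\beta(ra_i+(1-r)a_j)}dr$ under weights $\nu_i\nu_j(a_j-a_i)_+^2$ on $\{1,\dots,K\}^2$.

The weights $(a_j-a_i)_+^2$ are log-supermodular. The only nontrivial case is $a_i\le a_{i'}<a_j\le a_{j'}$, where

$$(a_j-a_i)(a_{j'}-a_{i'})-(a_{j'}-a_i)(a_j-a_{i'})=(a_{i'}-a_i)(a_{j'}-a_j)\ge0 .$$

The FKG inequality states that increasing functions have nonnegative covariance under log-supermodular weights on a finite distributive lattice (Fortuin et al., 1971). Both the divided difference and $\pi_i\pi_j$ increase in $(i,j)$. Hence $b_\pi\ge b_{\pi^0}$. ∎

**Lemma 2.** *The field $f$ is smooth, $\mathbb E\operatorname{Lip}(f)\le C\sqrt d$, and $f$ is $(0,M)$-good with probability at least $1-C/M$.*

*Proof.* Realize each orthonormal coordinate of $f$ as $\sum_j\sqrt{c_j}\langle G_j,x^{\otimes j}\rangle$ with independent standard Gaussian tensors. For unit vectors, $|\bigotimes v_i-\bigotimes v_i'|^2\le\sum|v_i-v_i'|^2$. The Sudakov–Fernique inequality then gives $\mathbb E\sup\langle G_j,v_1\otimes\dots\otimes v_j\rangle\le j\sqrt d$. The decay of $c_j$ yields smoothness and the Lipschitz bound.

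Extend $f$ by $f(x/|x|)$. At a point of $\mathbb S$, each partial derivative of order $r\le4$ is Gaussian with variance at most $C\sum_jj^{2r}c_j$. So each partial derivative of $h=H\circ f$ of order at most four has moments bounded independently of $d$. On $\mathbb S$,

$$|\nabla h|^2=\sum_i(\partial_ih)^2,\qquad \Delta^2h=\sum_{i,j}\partial_j^2(|x|^2\partial_i^2h).$$

Minkowski's and Markov's inequalities give (1). ∎

**Lemma 3.** *Let $\mathcal F$ be a continuous centered Gaussian field on $\mathbb S$. Let $\nu$ be a probability measure on $\mathbb S^2$ such that the covariance operator of $\mathcal F$ has norm at most $\lambda_0$ on $L^2$ of each marginal. Let $\phi(x,z,a,a')$ be bounded and $L$-Lipschitz in $(a,a')$. Then $X=\int\phi(x,z,\mathcal F(x),\mathcal F(z))\,d\nu$ satisfies*

$$\mathbb P(|X-\mathbb EX|>s)\le2\exp\big(-s^2/(4L^2\lambda_0)\big).$$

*Proof.* Expand $\mathcal F$ in independent standard Gaussian coefficients. The map from coefficients to either $L^2$ space has norm at most $\sqrt{\lambda_0}$. So $X$ is $L\sqrt{2\lambda_0}$-Lipschitz in the coefficients. Apply Gaussian concentration to finite truncations of the expansion and pass to the limit. ∎

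### A.2 Proofs for Section 3.1

*Proof of Theorem 1.*

**Spread bounds the covariance operator.** Let $z$ have law $\nu$ on $\mathbb S$. For $j\ge1$ and a tensor $G$ with $|G|=1$,

$$\mathbb E\langle G,z^{\otimes j}\rangle^2\le\mathbb E|G(z,\cdot)|^2\le\|\mathbb Ezz^\top\|.$$

So the kernel $\langle z,z'\rangle^j$ has norm at most $\|\mathbb Ezz^\top\|$ on $L^2(\nu)$. Summing over $j$, the covariance operator of $f$ has norm at most $\sigma^2\lambda$ under the law of $z_\theta$. The same holds under $\mu$, because $\lambda\ge1/d$.

**Lipschitz test functions.** Fix a bounded Lipschitz $\phi$. Let $X_\theta$ be the average of $\phi(f(x),f(z_\theta))$ over $x\sim\mu$ and the corruption. Its mean over $f$ is exactly $\mathbb E\,\mathcal N_{k(\tau_\theta)I}[\phi]$.

Take a $1/(\Lambda d)$-net of $\Theta$ with at most $(3\Lambda d)^p$ points. Moving to the net changes $X_\theta$ by at most $C\operatorname{Lip}(f)/d$, and its mean by $O(d^{-1/2})$. By Lemma 3, a deviation larger than $s$ occurs on the net with probability at most $2(3\Lambda d)^pe^{-cs^2/\lambda}\to0$. Thus $\sup_\theta|X_\theta-\mathbb EX_\theta|\to0$ in probability.

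**Entropy and error.** We extend this to $\phi=\sum_ye^{a_y}\ell(a',y)$, where $\ell$ is the constant one, the entropy, or the zero-one loss.

Replacing $e^{a_y}$ by $\min(e^{a_y},L)$ costs at most $C\sum_y\int(e^{f_y}-L)_+d\mu$. This bound does not depend on $\theta$. Its mean does not depend on $d$ and vanishes as $L\to\infty$.

The zero-one loss lies between two Lipschitz functions that differ only when the two largest coordinates of $a'$ are within $s$. Under every $\mathcal N_S$ this event has probability $O(s)$, and we let $s\to0$.

The case $\ell=1$ gives the limit of $Z$. Dividing by $Z$ and using (3) proves both limits. The same truncation shows that $\int e^{2f_y}d\mu$ converges to its mean. This extension used only that $x\sim\mu$ and that both limiting marginals are $N(0,\sigma^2I)$.

**Finite samples.** Given $f$, apply Hoeffding's inequality to $\mathrm{Ent}_n$ on the same net. The discretization error is again at most $C\operatorname{Lip}(f)/d$. ∎

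*Proof of Corollary 1.* Put $m_\theta=\mathbb E\tau_\theta$. Uniformly in $\theta$, in probability,

$$\mathrm{Ent}_n=\Psi(k(m_\theta))+o(1),\qquad \mathrm{Err}=\mathcal E(k(m_\theta))+o(1).$$

Since $\Psi(k(\delta))<\Psi(0)$, with high probability no point of $\mathcal C$ has $m_\theta=0$. By continuity, $m_\theta>0$ on $\mathcal C$. There $\mathcal E(k(m_\theta))=F(\Psi(k(m_\theta)))$, and $F$ is uniformly continuous. ∎

### A.3 Proof of Theorem 2 in Section 3.2

We track $U=BA$, which equals $I$ when the shift is undone. Three lemmas describe the landscape, its gradient, and the initialization. We then follow the iterates.

**Summary statistics.** Identify $\mathbb R^K_0$ with $\mathbb R^q$. The projection of $f$ onto linear functions is $\sqrt{c_{1,d}}\,G^\top x$. Here $G$ is a standard Gaussian $d\times q$ matrix and $c_{1,d}=d\,\mathbb E_\mu[x_1k(x_1)]=c_1+O(1/d)$. Let $V=G(G^\top G)^{-1/2}$, a uniformly random orthonormal frame. Define

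$$\kappa(t)=k(t)-c_1t,\qquad R=V^\top UV,\qquad m=\frac{\operatorname{tr}U}d,\qquad S(U)=c_1R+\kappa(m)I .$$

**Lemma 4.** *For every bounded Lipschitz $\phi$, in probability*

$$\sup_{U\in O(d)}\Big|\int\phi(f(x),f(Ux))\,d\mu-\mathcal N_{S(U)}[\phi]\Big|\to0 .$$

*Proof.* Let $f^\perp$ be $f$ minus its linear projection. By rotation invariance, the covariance operator is scalar on the spherical harmonics of each degree, so $f^\perp$ is independent of $G$. Since $k$ is odd, $f^\perp$ contains only degrees three and higher. Each of these eigenspaces has dimension at least $cd^3$, and the total trace per coordinate is at most $\sigma^2$. Hence the covariance operator of $f^\perp$ on $L^2(\mu)$ has norm $O(d^{-3})$.

Replace the linear projection by $\sqrt{c_1d}\,V^\top x$. The change tends to zero in $L^2(\mu)$, in probability, so it changes the integral by $o(1)$ uniformly in $U$.

Condition on $V$ and take an operator-norm $1/d$-net of $O(d)$ of size $e^{Cd^2\log d}$. By Lemma 3, the probability that the integral deviates from its conditional mean by $s$ somewhere on the net is at most $2e^{Cd^2\log d-cs^2d^3}$. Since $\mathbb E\operatorname{Lip}(f^\perp)=O(\sqrt d)$, the discretization error vanishes.

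It remains to compute the conditional mean. Given $x$, the pair $(f^\perp(x),f^\perp(Ux))$ is Gaussian, with variance $\kappa(1)+O(1/d)$ and cross-covariance $\kappa(\langle x,Ux\rangle)+O(1/d)$ in each coordinate. Because $\mathbb E(\langle x,Ux\rangle-m)^2=O(1/d)$, we may replace it by a pair independent of $x$ with parameters $\kappa(1)$ and $\kappa(m)$.

In the linear part, replace $\sqrt d\,x$ by a standard Gaussian vector $g$ with direction $x$. This changes the $2q$ projected coordinates by $O(d^{-1/2})$ in $L^2$. The pair $(V^\top g,V^\top Ug)$ is Gaussian with cross-covariance $R$. The resulting law is $\mathcal N_{S(U)}$, and every replacement costs $o(1)$ uniformly in $U$. ∎

Let $w=\sum_ye^{f_y}/Z$ be the source input density. With high probability, $w\ge c$ and $\|w\|_2\le C$. The network $\hat f\circ B$ has target entropy $\mathrm{Ent}(U)=\int h(Ux)w(x)\,d\mu$, and we write $\mathrm{Err}(U)$ for its error. For skew $\Omega$, let $\partial_\Omega h(z)=\langle\nabla h(z),\Omega z\rangle$.

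**Lemma 5.** *There is $\zeta=\zeta(\rho)$, tending to zero with $\rho$, such that the following holds with high probability. For all $(\rho,M)$-good $\hat f$, all $U\in O(d)$, and all skew $\Omega$ with $\|\Omega\|\le1$,*

$$|\mathrm{Ent}(U)-\Psi(S(U))|\le\zeta,\qquad|\mathrm{Err}(U)-\mathcal E(S(U))|\le\zeta, \tag{5}$$

$$\Big|\frac{d}{ds}\Big|_{s=0}\big[\mathrm{Ent}(e^{s\Omega}U)-\Psi(S(e^{s\Omega}U))\big]\Big|\le C\sqrt\zeta, \tag{6}$$

$$\int(\partial_\Omega h)^2(Ux)\,w\,d\mu\le C,\qquad\int|\nabla h|^4(Ux)\,w\,d\mu\le Cd^2 . \tag{7}$$

*Here $C$ depends only on $M,K,k$.*

*Proof.* **Values.** For $\hat f=f$, Lemma 4 and the extension in Appendix A.2 give (5) with $o(1)$ in place of $\zeta$.

For general $\hat f$, Pinsker's inequality and $w\ge c$ give $\|\pi(\hat f)-\pi(f)\|_2^2\le C\rho$. Entropy is $\frac12$-Hölder on the simplex, so $\|h-H\circ f\|_2\le C\rho^{1/4}$. Outside a set of $\mu$-measure $C\sqrt\rho$, the two classifiers can disagree only where the two largest entries of $\pi(f)$ are within $\rho^{1/4}$. By Lemma 4 applied to a Lipschitz majorant, the measure of that region is, with high probability, at most a quantity vanishing with $\rho$. Cauchy–Schwarz, $\|w\|_2\le C$, and rotation invariance of $\mu$ now give (5) for all $U$.

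**Derivatives.** A spherical harmonic of degree $j$ is $\langle G,z^{\otimes j}\rangle$ for a symmetric traceless tensor $G$, and its $L^2$ norm is proportional to $|G|$. The operator $\partial_\Omega$ preserves this space and acts as a sum of $j$ contractions, so its norm there is at most $j$. The eigenvalue of $-\Delta$ is $j(j+d-2)\ge j(d-1)$. Therefore

$$\|\partial_\Omega^2h\|_2\le(d-1)^{-2}\|\Delta^2h\|_2\le4M .$$

It follows that $s\mapsto\mathrm{Ent}(e^{s\Omega}U)$ has second derivative bounded by $C$. The same is true of $\Psi(S(e^{s\Omega}U))$, directly from the definition of $S$. Their difference is bounded by $\zeta$. Taylor's formula with step $\sqrt\zeta$ gives (6).

**Moments.** Integration by parts gives $\int(\partial_\Omega h)^4d\mu=-3\int h(\partial_\Omega h)^2\partial^2_\Omega h\,d\mu$. Hence $\|\partial_\Omega h\|_4^2\le3\log K\,\|\partial_\Omega^2h\|_2$. Together with (1) and Cauchy–Schwarz, this proves (7). ∎

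Eigenvalues of $U$ at $-1$ can stall the dynamics. The random initialization ensures that few start near there. Let

$$Y=\tfrac14(2I-U-U^\top),\qquad v_j(U)=\tfrac1d\operatorname{tr}Y^j .$$

An eigenvalue $e^{i\vartheta}$ of $U$ gives the eigenvalue $1-|1+e^{i\vartheta}|^2/4\in[0,1]$ of $Y$. Also $v_1=(1-m)/2$.

**Lemma 6.** *Let $U_0=B_0A$. Then $m_0\ge\delta/2$, and $R_0-m_0I\to0$ in probability. For every $\varepsilon_1\in(0,1)$, there is $J=J(\varepsilon_1,\delta)$ such that $v_J(U_0)\le2\varepsilon_1$ with high probability. These statements hold uniformly in $A$.*

*Proof.* The first claim follows from $\|B_0-I\|\le\delta/2$. Since $V$ is uniform and independent of $U_0$, we have $\mathbb E|R_0-m_0I|^2=O(1/d)$.

For the last claim we use Szarek (1998). In operator norm, for $0<s\le1$, the $s$-covering numbers of an orthogonal group or a Grassmannian of manifold dimension $N$ lie between $(c/s)^N$ and $(C/s)^N$, with universal constants. Consequently, an $s$-ball in $O(d)$ has Haar measure between $(cs)^{\binom d2}$ and $(Cs)^{\binom d2}$. In particular, $U_0$ has density at most $(C/\delta)^{d^2}$.

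Put $r=\lceil\varepsilon_1d\rceil$. An orthogonal matrix with at least $r$ eigenvalues within $s$ of $-1$ is within $s$ of one that equals $-I$ on an $r$-dimensional subspace. Choose that subspace, and the action on its complement, from nets. This covers all such matrices by at most $(C/s)^N$ balls of radius $Cs$, where

$$N=r(d-r)+\tbinom{d-r}2=\tbinom d2-\tbinom r2 .$$

Their probability under the law of $U_0$ is at most $(C/\delta)^{d^2}s^{\binom r2}$. This tends to zero for a small enough $s=s(\varepsilon_1,\delta)$. On the complementary event, $v_J\le\varepsilon_1+(1-s^2/4)^J$. Take $J$ large. ∎

*Proof of Theorem 2.* Condition on $f$, a good $\hat f$, and $B_0$, within the events of Lemmas 5 and 6.

**The limiting vector field.** Put $\Gamma=-\nabla\Psi(S(U))$. The negative gradient of $\Psi(S(U))$ on $O(d)$ is

$$\dot U=\tfrac12(N-UN^\top U),\qquad N=c_1V\Gamma V^\top+\frac bdI,\qquad b=\kappa'(m)\operatorname{tr}\Gamma .$$

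A dot will denote differentiation along this field. Then

$$\dot R=\tfrac{c_1}2(\Gamma-R\Gamma^\top R)+O(1/d). \tag{8}$$

Let $D=q-\operatorname{tr}R=\frac12|UV-V|^2$. Since $Y$ commutes with $U$,

$$\dot v_j=-\frac j{4d}\operatorname{tr}\big(N^\top Y^{j-1}(I-U^2)\big).$$

The symmetric part of $I-U^2$ is $8Y(I-Y)$, and $|(I-U^2)V|\le2\sqrt{2D}$. Hence

$$d\,\dot v_j=-2jb\,(v_j-v_{j+1})+O(j\sqrt D). \tag{9}$$

**The iterates follow this field.** Suppose a statistic $\chi$ satisfies, for all $U$ and all skew $\Xi$,

$$|\chi(e^\Xi U)-\chi(U)-\langle\Xi,\Omega_\chi(U)\rangle|\le L|\Xi|^2,$$

where $\Omega_\chi(U)$ is skew and $\|\Omega_\chi(U)\|\le L$. Entries of $R$ satisfy this with $L=1$. The statistic $v_j$ is a linear combination of normalized traces of powers of $U$, and satisfies it with $L=C_j/d$.

One step of (2) changes $\chi$ by

$$-\eta\,\partial_{\Omega_\chi}h(z_t)+O(L\eta^2|\nabla h(z_t)|^2).$$

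Take $\gamma\le1$. By (6) and (7), the conditional mean of this increment is $\eta[\dot\chi(U_t)+O(L(\sqrt\zeta+\gamma))]$. Its conditional variance is at most $CL^2(\eta^2+\eta^4d^2)\le2CL^2\eta^2$. Over $n$ steps the variances sum to $O(L^2T\gamma)$.

By Doob's inequality, with probability at least $1-CT\sqrt\gamma$, for all $t\le n$,

$$\chi(U_t)=\chi(U_0)+\eta\sum_{i<t}\big(\dot\chi(U_i)+e_i\big)+\mathcal M_t,\qquad|e_i|,\,|\mathcal M_t|\le L\omega, \tag{10}$$

where $\omega=C(\sqrt\zeta+\gamma^{1/4})$. We work on the event that (10) holds for the entries of $R$, for $v_1$, and for $v_J$.

**Alignment of the linear part is stable.** We claim that there are $c_*,D_*>0$, depending only on $\delta,K,k$, such that

$$m\ge\delta/4,\ \ D\le D_*\quad\Longrightarrow\quad\dot D\le-c_*D+C/d\ \ \text{ and }\ \ b\ge c_* . \tag{11}$$

Let $W=I-R$ and $s=c_1+\kappa(m)$, so that $S=sI-c_1W$. We have $|W|^2\le2D$. The symmetric part of $W$ is positive semidefinite with trace $D$, so its norm is at most $D$. Let $\Omega$ be the skew part of $W$.

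By Lemma 1, $\Gamma=\alpha(s)I+c_1\nabla^2\Psi(sI)[W]+O(D)$. This gives the bound on $b$ for small $D_*$. By (8), $-\dot D=\frac{c_1}2\langle\Gamma,2W-W^2\rangle+O(1/d)$, and

$$\begin{aligned}\langle\Gamma,2W-W^2\rangle&=\alpha(s)(2D+|\Omega|^2)+2c_1\nabla^2\Psi(sI)[\Omega,\Omega]+O(D^{3/2})\\&\ge\alpha(s)\big[2D+(1-2c_1/s)|\Omega|^2\big]-O(D^{3/2})\\&\ge2\alpha(s)\frac{\kappa(m)}sD-O(D^{3/2}).\end{aligned}$$

The second line uses (4), and the third uses $0\le|\Omega|^2\le2D$. Since $\kappa(m)\ge\kappa(\delta/4)>0$, this proves (11).

**Order of constants.** Choose $\varepsilon_1$ small in terms of $\varepsilon$, and take $J$ from Lemma 6. Choose $T\ge1$ with $e^{-c_*T/J}\le\varepsilon_1$. Next choose a small $D_0\le D_*$, which determines $T_1$ below. Finally take $\rho$ and $\gamma$ small enough that $\omega$ is as small as required and the total failure probability in (10) is at most $\varepsilon/2$.

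**Stage one aligns the linear part.** For bounded $\eta t$, equations (9) and (10) show that $m$, $v_1$ and $v_J$ change by $O(1/d)$.

Fix $m=m_0$ in (8) and drop the $O(1/d)$ term. Started from $m_0I$, the resulting equation has the solution $R=rI$, where

$$\dot r=\tfrac{c_1}2\,\alpha\big(c_1r+\kappa(m_0)\big)(1-r^2),\qquad r(0)=m_0\ge\delta/2 .$$

The function $\alpha$ has a positive minimum on $[k(\delta/2),\sigma^2]$. So there is $T_1$, independent of $m_0$ and $d$, with $q(1-r(T_1))\le D_0/4$.

The vector field is Lipschitz on $\{\|R\|\le1\}$. Let $t_1=\lceil T_1/\eta\rceil$. Lemma 6, equation (10), and the discrete Grönwall inequality give $|R_{t_1}-r(T_1)I|\le C_{T_1}(\omega+o(1))$. Thus $D_{t_1}\le D_0/2$.

**The iterates remain in the stable region.** Consider any $t\in[t_1,n]$ up to and including the first exit from $\{D\le D_0,\ m\ge\delta/4\}$. Since $v_j\ge v_{j+1}$, equations (9)–(11) give, for $j\in\{1,J\}$,

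$$v_j(U_t)\le v_j(U_0)+C_JT(\sqrt{D_0}+\omega)+o(1)\le v_j(U_0)+\min(\varepsilon_1,\delta/10).$$

Hence $m_t>\delta/4$ and $v_J(U_t)\le3\varepsilon_1$.

An exit at time $t$ would therefore require $D_t>D_0$. Let $t'$ be the last time in $[t_1,t)$ with $D_{t'}\le D_0/2$. At times strictly between $t'$ and $t$, the drift of $D$ in (10) is at most $-c_*D_0/2+C/d+q\omega<0$. So $D_t\le D_0/2+C\eta+2q\omega<D_0$, a contradiction. There is no exit through time $n$.

**Stage two aligns the remaining directions.** For $y\in[0,1]$ we have $y-y^J\le Jy(1-y)$. Thus, for $t_1\le t\le n$,

$$v_1-v_2\ge(v_1-v_J)/J\ge(v_1-3\varepsilon_1)/J .$$

By (9) and (11),

$$d\,\dot v_1\le-\frac{2c_*}J(v_1-3\varepsilon_1)+C\sqrt{D_0}.$$

Substitute this into (10) and iterate the linear recursion for $v_1(U_t)-\mathcal M_t$. Since $|\mathcal M_t|=O(1/d)$ and $\eta(n-t_1)/d\ge T/2$,

$$v_1(U_n)\le3\varepsilon_1+e^{-c_*T/J}+\frac{CJ}{c_*}(\sqrt{D_0}+\omega)+o(1)\le5\varepsilon_1 .$$

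**Conclusion.** We now have $|S(U_n)-\sigma^2I|\le C(\sqrt{D_0}+\varepsilon_1)$. By (5), $\mathrm{Err}(U_n)\le\mathcal E(S(U_n))+\zeta$. Theorem 1 with no corruption gives $\mathrm{Err}^*\to\mathcal E(\sigma^2)$ in probability. Continuity of $\mathcal E$ completes the proof. ∎

### A.4 Proofs for Section 4

For a classifier $\hat y$ and an orthogonal shift $A$, the excess error is $Z^{-1}\int(e^{\max_yf_y(x)}-e^{f_{\hat y(Ax)}(x)})\,d\mu$. Since $\max_yf_y\ge0$,

$$\mathrm{Err}-\mathrm{Err}^*\ge\frac1{2Z}\int\min\Big\{1,\ \max_yf_y(x)-f_{\hat y(Ax)}(x)\Big\}\,d\mu . \tag{12}$$

Recall that $Z\le C$ with high probability.

*Proof of Theorem 3.* We may assume $n\ge1$.

**The sample reveals few values of $f$.** Let $L=nd$. Draw $N=nLd$ independent proposals $(x_i,y_i)$ uniformly from $\mathbb S\times\{1,\dots,K\}$. Accept each with probability $\min(1,e^{f_{y_i}(x_i)}/L)$.

The acceptance rate is at least $1/(KL)$. By Markov's inequality, there are at least $n$ acceptances with probability at least $1-K/d$. The law of an accepted proposal is within total variation $L^{-1}\sum_y\int e^{2f_y}d\mu$ of $P_{\rm src}$, and this bound has mean $O(1/L)$.

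At a cost of $o(1)$ in expected error, we may therefore train on the first $n$ acceptances. Apart from independent randomness, the training data then depend on $f$ only through its values at the $2N$ points $x_i$ and $Ax_i$. These points are independent of $f$, and $N\le d^{2C_0+2}$.

**The high-degree part remains unknown.** Let $J=\lceil4C_0+4\rceil$. Let $f^>$ be the part of the series in Lemma 2 with $j>J$. Its kernel $k^>$ satisfies $|k^>(t)|\le s_0|t|^{J+1}$, where $s_0=k^>(1)>0$. Bounding the operator norm by the Hilbert–Schmidt norm shows that its covariance operator has norm $O(d^{-(J+1)/2})$.

Reveal the proposals, all auxiliary randomness, the field $f-f^>$, and the values of $f^>$ at the $2N$ points. In each coordinate, Gaussian conditioning subtracts from $k^>$ a positive semidefinite kernel $k^{\rm obs}\preceq k^>$ of rank at most $2N$. Consequently,

$$\int k^{\rm obs}(x,x)\,d\mu=O(Nd^{-(J+1)/2})=o(1).$$

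**One more output does not determine the label.** Draw $x\sim\mu$, and also reveal $x$ and $f(Ax)$. The prediction $\hat y(Ax)$ is now determined.

The three values $k^{\rm obs}(x,x)$, $k^{\rm obs}(Ax,Ax)$ and $k^{\rm obs}(x,Ax)$ tend to zero in probability, as does $\langle x,Ax\rangle-\operatorname{tr}A/d$. So $f(x)$ is conditionally Gaussian with covariance $s_1I$, where with high probability

$$\sigma^2\ge s_1=s_0-\frac{k^>(\langle x,Ax\rangle)^2}{s_0}+o(1)\ge\frac{\delta s_0}2 .$$

By Markov's inequality, its conditional mean has squared norm at most $2q\sigma^2$ with probability at least $1/2$. When both bounds hold, compactness gives a positive lower bound on the conditional probability that some logit exceeds that of $\hat y(Ax)$ by at least one. Taking expectations in (12) proves the theorem. ∎

*Proof of Theorem 4.*

**Many separated shifts.** Let $d'=\lfloor d/4\rfloor$. For Haar-distributed $O\in SO(d')$, an $L$-Lipschitz function in Frobenius norm exceeds its mean by $s$ with probability at most $e^{-cd's^2/L^2}$ (Meckes, 2019, Chapter 5). Hence $\mathbb P(\operatorname{tr}O>d'/2)\le e^{-cd^2}$.

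Independent sampling and a union bound give a set $\mathcal A$ of $e^{c'd^2}$ matrices of the form $I_{d-d'}\oplus O$. Each has trace at least $d/2$, and distinct members satisfy $d/2\le\operatorname{tr}(A'^\top A)\le0.9d$.

**No classifier fits two of them.** Apply Lemma 4 to

$$\phi(a,a')=\min\Big\{1,\ \min_y\big[(\max a-a_y)+(\max a'-a'_y)\big]\Big\}.$$

For $U=A'^\top A$ with distinct $A,A'\in\mathcal A$, we have $\|S(U)\|\le c_1+\kappa(0.9)<\sigma^2$. The laws $\mathcal N_S$ in this compact range have full support, so $\mathcal N_S[\phi]$ is bounded below by a positive constant. By (12), with high probability over $f$, the excess errors of any classifier under two distinct members of $\mathcal A$ sum to at least a constant $2c''>0$.

**Fano's inequality.** Draw $A$ uniformly from $\mathcal A$, independently of $f$. Given $f$ and $A$, the relative entropy of one labeled example with respect to the uniform law on $\mathbb S\times\{1,\dots,K\}$ is

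$$\mathbb E_{P_{\rm src}}\log\frac{Ke^{f_y(x)}}Z\le\frac1K\sum_y\int e^{2f_y}d\mu ,$$

which has mean $O(1)$. So the mutual information between $A$ and the pair consisting of $f$ and the sample is at most $Cn$.

Estimate $A$ by the member of $\mathcal A$ under which the method's classifier has the least excess error. If $n\le cd^2$ with $c$ small, Fano's inequality shows that this estimate is wrong with probability at least $1/2$. Whenever it is wrong and the separation above holds, the true excess error is at least $c''$. The expected excess error is therefore at least $c''/3$ for some $A\in\mathcal A$. ∎
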